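# Loss Landscapes of Regularized Nonlinear Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunin, Bloom, Goeva and Seed showed that the critical points of a two-layer linear autoencoder with weight decay are indexed by sets of principal directions. We prove that this remains true for autoencoders of any depth and with any activations, when the data are Gaussian or, more generally, elliptical. At every critical point, the first layer spans a principal subspace that contains the range of the last layer. At every local minimum, this subspace is a leading one. We decompose the critical set accordingly and give an exact formula for the index of the Hessian. The linear theorem, for arbitrary data, is a special case. We also show that ellipticity is necessary in a precise sense, and that the subspace conclusions hold up to an error of order $n^{-1/2}$ on a sample of size $n$.

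## 1 Introduction

Let $x$ be a centered random vector in $\mathbb R^m$ with covariance $C$. Unless stated otherwise, $C$ has distinct eigenvalues $c_1>\dots>c_m>0$. Its unit eigenvectors $u_1,\dots,u_m$ are the *principal directions*, and the span of any subset of them is a *principal subspace*.

We study autoencoders of the form
$$\hat x=W_2\,g_\theta(W_1x),\qquad W_1\in\mathbb R^{k\times m},\quad W_2\in\mathbb R^{m\times p},\quad \theta\in\mathbb R^q .$$
The *core* $g_\theta:\mathbb R^k\to\mathbb R^p$ stands for everything between the first and last weight matrices, including biases, activations and any number of further layers. For $\lambda>0$, the loss is
$$\mathcal L(W_1,W_2,\theta)=\mathbb E\|x-\hat x\|^2+\lambda\left(\|W_1\|_F^2+\|W_2\|_F^2\right)+\mathbb E\,r_\theta(W_1x),$$
where $r_\theta\ge0$ is an optional penalty on the inner weights or the hidden activity.

When the core is the identity and $r=0$, this is the sum loss of Kunin et al. (2019). Their Transpose and Landscape Theorems say that its critical points are
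$$W_1^\top=W_2=U_{\mathcal I}\,(I-\lambda C_{\mathcal I}^{-1})^{1/2}O^\top. \tag{1}$$
Here $\mathcal I$ is a set of $\ell\le k$ indices with $c_i>\lambda$, the matrix $U_{\mathcal I}$ has columns $(u_i)_{i\in\mathcal I}$, $C_{\mathcal I}=\operatorname{diag}(c_i)_{i\in\mathcal I}$, and $O\in\mathbb R^{k\times\ell}$ has orthonormal columns.

We prove that principal subspaces organize the landscape for every core, provided that $x$ is *elliptical*: the law of $C^{-1/2}x$ is invariant under orthogonal maps. The proof moves $W_1$ by the linear symmetries of the data. The core cannot detect such a move, since the law of its input does not change. Along these moves the loss is therefore an explicit function, however complicated the core may be.

### 1.1 Related work

Bourlard and Kamp (1988) and Baldi and Hornik (1989) treated unregularized linear autoencoders. After Kunin et al. (2019), Bao et al. (2020) extended the Transpose and Landscape Theorems to non-uniform weight decay. Chen et al. (2025) classified the critical points of regularized deep linear networks with whitened inputs, and Ladewig et al. (2026) studied phase transitions and Hessian spectra in regularized linear networks. These results all rely on linearity.

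Landscape results for nonlinear autoencoders mostly concern one hidden layer. Nguyen (2021) analyzed tied weights in a mean-field limit. Refinetti and Goldt (2022) used heuristic methods from statistical physics to derive high-dimensional training dynamics, and found that the leading principal components are learned. Shevchenko et al. (2023) determined the global minimizers for isotropic Gaussian data, odd activations and unit-norm encoder rows. For general covariance, their bounds assume tied weights. Conde Mendes et al. (2026) gave non-Gaussian data on which a nonlinear autoencoder finds a direction that PCA misses. We know of no earlier result that covers all critical points of deep nonlinear autoencoders.

The closest antecedent is in quantization. Tarpey, Li and Flury (1995) proved that self-consistent points of an elliptical law span a principal subspace. Tarpey (1999) characterized elliptical laws by the self-consistency of their principal axes after linear transformations. Our Theorems 2.2 and 3.1 are analogues of these results. Self-consistency requires the reconstruction to be a conditional mean, which need not hold at a critical point of a network.

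Combining Stein's lemma with weight decay to confine first-layer weights is an idea of Mousavi-Hosseini et al. (2023), developed further by Tsikouras et al. (2025). In those works a low-dimensional teacher supplies the subspace, whereas the target of an autoencoder has full rank. Our eigenvalue count in Section 4 is of the kind used for overdamped quadratic eigenvalue problems (Duffin, 1955).

### 1.2 Our contributions

- Section 2 proves the Alignment Theorem, which replaces the Transpose Theorem for arbitrary measurable cores. It also shows that literal transposition fails.
- Section 3 shows that alignment for all linear images of the data forces ellipticity, given an exponential moment.
- Section 4 proves Landscape and Curvature Theorems. They reduce the critical set and the Hessian index exactly to those of the same network on data of dimension at most $k$.
- Section 5 recovers (1).
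- Section 6 treats gradient flow and finite samples.

The reduced problems depend on the core, and we do not claim closed-form solutions for them in general.

## 2 Regularized Nonlinear Autoencoders

Except in Section 3, $x$ is elliptical. Both $g_\theta$ and $r_\theta$ may depend on a random vector $\omega$ that has a fixed law and is independent of $x$. Expectations include $\omega$. We assume only that $g_\theta$ and $r_\theta$ are measurable and that $\|g_\theta(W_1x)\|^2$ and $r_\theta(W_1x)$ are integrable for all parameters.

This covers ReLU and sign activations, dropout, sparsity penalties, and variational autoencoders with fixed decoder variance. Non-uniform decay across hidden units can be absorbed into the core by rescaling. We assume no relation between $k$, $p$ and $m$.

Write $y=g_\theta(W_1x)$ and
$$K=\mathbb E[yy^\top],\qquad F=\mathbb E[xy^\top],\qquad G=W_2(K+\lambda I)W_2^\top+\lambda W_1^\top W_1 .$$
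Thus $G=\mathbb E[\hat x\hat x^\top]+\lambda(W_2W_2^\top+W_1^\top W_1)$.

### 2.1 A single neuron

Take $k=p=1$ with a smooth activation, and write $W_1=b^\top$ and $W_2=a$. Integration by parts (Proposition 4.1) puts the critical point equations in the form
$$(K+\lambda)a=JCb,\qquad (NC+\lambda I)b=JCa,$$
where $J$ and $N$ are scalars that depend on the point. Eliminating $a$ gives
$$(PC^2-NC-\lambda I)b=0,\qquad P=J^2/(K+\lambda)\ge0 .$$
Since $\lambda>0$, the polynomial $Pc^2-Nc-\lambda$ has at most one positive root. Hence $b$ is a multiple of one principal direction, and so is $a$. We did not need to know the values of $J$ and $N$.

### 2.2 Regularization and alignment

The group
$$\Gamma=\{T:TCT^\top=C\}=\{C^{1/2}RC^{-1/2}:R\in \mathrm O_m(\mathbb R)\}$$
preserves the law of $x$. Fix a point $(W_1,W_2,\theta)$ and its matrices $K$ and $F$. For $T\in\Gamma$, the pair $(x,W_1Tx)$ has the law of $(T^{-1}x,W_1x)$. Hence, for all $A\in\mathbb R^{m\times p}$,
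$$\mathcal L(W_1T,A,\theta)=\operatorname{tr}C-2\operatorname{tr}(A^\top T^{-1}F)+\operatorname{tr}\big(A(K+\lambda I)A^\top\big)+\lambda\|W_1T\|_F^2+\mathbb E\,r_\theta(W_1x). \tag{2}$$
This is smooth in $(T,A)$, even when the core is discontinuous.

**Definition 2.1.** The point is *weakly critical* if $(I,W_2)$ is a critical point of (2) on $\Gamma\times\mathbb R^{m\times p}$.

Local minima are weakly critical, and so are points where $\mathcal L$ is differentiable with zero gradient.

Clarke critical points are also weakly critical when $\mathcal L$ is locally Lipschitz and $K,F$ are continuous, as for ReLU networks. Indeed, each first derivative of (2) at $(I,W_2)$ is then a continuous function of the point. Wherever $\nabla\mathcal L$ exists, this derivative equals the inner product of $\nabla\mathcal L$ with a fixed continuous vector field. That identity passes to limits and convex combinations of gradients.

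**Theorem 2.2 (Alignment Theorem).** *A point is weakly critical if and only if*
$$W_2(K+\lambda I)=F\qquad\text{and}\qquad GC=CG .$$
*At such a point, there is a unique index set $\mathcal I$, of size $\operatorname{rank}W_1\le k$, such that*
$$\operatorname{im}W_2\ \subseteq\ \operatorname{im}W_1^\top=\operatorname{im}G=\operatorname{span}\{u_i:i\in\mathcal I\}.$$
*The vectors $u_i$, $i\in\mathcal I$, are left singular vectors of the matrix $\big[\,W_2(K+\lambda I)^{1/2}\ \ \sqrt\lambda\,W_1^\top\big]$.*

*Proof.* The derivative of (2) in $A$ vanishes exactly when $W_2(K+\lambda I)=F$. Assume this holds, so that $G=FW_2^\top+\lambda W_1^\top W_1$.

The tangent space of $\Gamma$ at $I$ consists of the matrices $C\Omega$ with $\Omega$ skew-symmetric. The derivative of (2) in such a direction is
$$2\operatorname{tr}(W_2^\top C\Omega F)+2\lambda\operatorname{tr}(W_1^\top W_1C\Omega)=2\operatorname{tr}(GC\Omega).$$
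It vanishes for all $\Omega$ exactly when $GC$ is symmetric, that is, when $GC=CG$. This proves the equivalence.

Next let $0\ne v\in\ker W_1$, and set
$$T=I-\frac{2vv^\top C^{-1}}{v^\top C^{-1}v}.$$
Direct multiplication gives $TCT^\top=C$ and $W_1T=W_1$. Therefore $F=\mathbb E[Tx\,g_\theta(W_1Tx)^\top]=TF$. So at any point, critical or not,
$$v^\top C^{-1}F=0\qquad\text{for all }v\in\ker W_1. \tag{3}$$

At a weakly critical point, (3) gives
$$v^\top C^{-1}Gv=v^\top C^{-1}FW_2^\top v+\lambda v^\top C^{-1}W_1^\top W_1v=0 .$$
The matrices $C^{-1}$ and $G$ are positive semi-definite and commute, so their product is positive semi-definite. It follows that $Gv=0$.

Conversely, if $Gv=0$, then the definition of $G$ forces $W_1v=0$ and $W_2^\top v=0$. Thus
$$\ker G=\ker W_1\subseteq\ker W_2^\top .$$
Taking orthogonal complements gives the relations between the images.

Finally, $G$ commutes with $C$, whose eigenvalues are distinct. So each $u_i$ is an eigenvector of $G$, and those with positive eigenvalue span $\operatorname{im}G$. The last claim holds because $G$ is the displayed block matrix times its transpose. ∎

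### 2.3 Alignment and transposition

For the usual one-hidden-layer networks, the encoder and decoder span exactly the same subspace.

**Proposition 2.3.** *Suppose that $x$ has unbounded support and that $g_\theta(z)=(\phi_s(z_s))_{s=1}^k$, where each $\phi_s$ is deterministic, nondecreasing and nonconstant. Then $\operatorname{im}W_2=\operatorname{im}W_1^\top$ at all weakly critical points.*

*Proof.* Let $v_s^\top$ be row $s$ of $W_1$, and let $z_s=v_s^\top x$. Applying (3) to this single unit gives $\mathbb E[x\phi_s(z_s)]=\kappa_sCv_s$ for some scalar $\kappa_s$. If $v_s=0$, we may take $\kappa_s=1$. Otherwise $z_s$ is symmetric and unbounded, so
$$\kappa_s\,v_s^\top Cv_s=\tfrac12\,\mathbb E\big[z_s(\phi_s(z_s)-\phi_s(-z_s))\big]>0 .$$
Hence $W_2=CW_1^\top\operatorname{diag}(\kappa)(K+\lambda I)^{-1}$ has the same rank as $W_1$, and the inclusion in Theorem 2.2 is an equality. ∎

This cannot be strengthened to $W_1^\top=W_2$, even after rescaling individual units. Take two ReLU units without biases, $r=0$ and $x\sim\mathcal N(0,I_2)$.

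At $W_1=I$ we have $F=\frac12I$, $K_{11}=K_{22}=\frac12$ and $K_{12}=\frac1{2\pi}$. The best decoder then has reconstruction error
$$2-\tfrac14\operatorname{tr}K^{-1}=2-\frac{\pi^2}{\pi^2-1}<1 .$$
A decoder of rank at most one has error at least $1$. So for small $\lambda$, $W_2$ is invertible at every global minimum.

In this example $F=\frac12W_1^\top$ at every point, so a global minimum satisfies $W_1^\top=2W_2(K+\lambda I)$. The rows of $W_1$ are then independent, which gives $K_{12}>0$. Thus neither row of $W_1$ is parallel to the matching column of $W_2$. The minimizers stay in a compact set and the loss is continuous in $C$, so the same holds for nearby covariances with distinct eigenvalues.

## 3 Elliptical Models

If the core is affine and $r_\theta$ is at most quadratic, then $\mathcal L$ depends on the data only through $C$. We may then replace any data by a Gaussian vector with the same covariance. Our results therefore apply to linear autoencoders of any depth on arbitrary finite data sets with distinct positive covariance eigenvalues.

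For nonlinear cores, a hypothesis on the data is needed. Among hypotheses that are invariant under linear changes of coordinates, ellipticity is the weakest possible, at least for data with an exponential moment.

**Theorem 3.1 (Ellipticity Theorem).** *Let $m\ge2$. Let $x$ be centered with nonsingular covariance, and suppose $\mathbb Ee^{\delta\|x\|}<\infty$ for some $\delta>0$. The following are equivalent.*

1. *$x$ is elliptical.*
2. *For every invertible $M$ such that $Mx$ has distinct covariance eigenvalues, every $\lambda>0$, and every smooth increasing Lipschitz $g:\mathbb R\to\mathbb R$, the one-neuron loss on $Mx$ with $r=0$ has a global minimum at which $W_1^\top$ is a multiple of a principal direction of $Mx$.*

The proof, in Appendix A, perturbs a linear neuron on whitened data.

## 4 Loss Landscapes

Call the model *smooth* if the following conditions hold.

- $x$ and $\omega$ have moments of all orders.
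- $g$ and $r$ are twice continuously differentiable in $(\theta,z)$.
- On bounded sets of $\theta$, both functions and their derivatives up to order two are bounded by a polynomial in $\|z\|+\|\omega\|$.

In a smooth model, $\mathcal L$ is twice continuously differentiable and we may differentiate under the expectation.

We group the outer weights by principal direction:
$$a_i=W_2^\top u_i\in\mathbb R^p,\qquad b_i=W_1u_i\in\mathbb R^k,\qquad w_i=(a_i,b_i).$$
This is an orthogonal change of coordinates.

### 4.1 Gradients

**Proposition 4.1.** *In a smooth model, there are a matrix $J\in\mathbb R^{p\times k}$ and a symmetric matrix $N\in\mathbb R^{k\times k}$, both continuous in the parameters, such that for every $i$,*
$$\nabla_{w_i}\mathcal L=2H(c_i)\,w_i,\qquad H(c)=\begin{pmatrix}K+\lambda I&-cJ\\-cJ^\top&cN+\lambda I\end{pmatrix}. \tag{4}$$
*The operator norm $\|J\|$ is at most the Lipschitz constant of $g_\theta$.*

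The proof is in Appendix A. What matters is that $K$, $J$ and $N$ do not depend on $i$.

The Schur complement of $K+\lambda I$ in $H(c)$ is $cZ(c)$, where
$$Z(c)=N+\frac\lambda cI-cP,\qquad P=J^\top(K+\lambda I)^{-1}J\succeq0 .$$
For $c>0$, the matrices $H(c)$ and $Z(c)$ therefore have the same *index* (number of negative eigenvalues) and the same nullity.

Let $\tau_1(c)\le\dots\le\tau_k(c)$ be the eigenvalues of $Z(c)$. Weyl's inequality gives
$$\tau_s(c)-\tau_s(c')\ \ge\ \lambda\left(\frac1c-\frac1{c'}\right)\qquad\text{for }0<c<c'. \tag{5}$$
So each $\tau_s$ is continuous and strictly decreasing, and it tends to $+\infty$ as $c\to0$. Let $\mu_s$ be its unique zero, or $\infty$ if it has none. We call $\mu_1,\dots,\mu_k$ the *thresholds* of the point. Then
$$\operatorname{index}H(c)=\#\{s:\mu_s<c\},\qquad\operatorname{nullity}H(c)=\#\{s:\mu_s=c\}. \tag{6}$$

### 4.2 Critical sets

For $\mathcal I=\{i_1<\dots<i_\ell\}$, let $\mathcal L_{\mathcal I}(V_1,V_2,\theta)$ be the loss with the same $g$, $r$ and $\lambda$ on the elliptical data $U_{\mathcal I}^\top x\in\mathbb R^\ell$. Define the linear isometric embedding
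$$\iota_{\mathcal I}(V_1,V_2,\theta)=(V_1U_{\mathcal I}^\top,\ U_{\mathcal I}V_2,\ \theta).$$
It satisfies
$$\mathcal L\circ\iota_{\mathcal I}=\mathcal L_{\mathcal I}+\sum_{j\notin\mathcal I}c_j. \tag{7}$$
We say that $(V_1,V_2,\theta)$ has *full rank* if $\operatorname{rank}V_1=\ell$. The empty index set is allowed and corresponds to $W_1=0$, $W_2=0$.

**Theorem 4.2 (Landscape Theorem).**

1. *For any core, the set of weakly critical points of $\mathcal L$ is the disjoint union*
$$\bigsqcup_{|\mathcal I|\le k}\iota_{\mathcal I}\big(\{\text{full-rank weakly critical points of }\mathcal L_{\mathcal I}\}\big).$$
2. *In a smooth model, the same identity holds with "critical" in place of "weakly critical".*
3. *For any core, every weakly critical point with $\mathcal I\ne\{1,\dots,\ell\}$ is the start of a smooth path along which $\mathcal L$ strictly decreases. Hence every local minimum has $\operatorname{im}W_1^\top=\operatorname{span}(u_1,\dots,u_\ell)$, where $\ell=\operatorname{rank}W_1$.*

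*Proof.* (1) By Theorem 2.2, a weakly critical point is the image under $\iota_{\mathcal I}$ of a full-rank point, for exactly one $\mathcal I$.

Now take any point in the image of $\iota_{\mathcal I}$, and mark the matrices of the reduced problem with a subscript $\mathcal I$. We have $K=K_{\mathcal I}$ and $G=U_{\mathcal I}G_{\mathcal I}U_{\mathcal I}^\top$. Applying (3) to $v=u_j$ for $j\notin\mathcal I$ gives $F=U_{\mathcal I}F_{\mathcal I}$. So the two conditions of Theorem 2.2 hold for $\mathcal L$ exactly when they hold for $\mathcal L_{\mathcal I}$.

(2) A critical point is weakly critical, so it comes from a full-rank point. That point is critical for $\mathcal L_{\mathcal I}$ by (7).

Conversely, take the image of a critical point of $\mathcal L_{\mathcal I}$. The derivatives of $\mathcal L$ in $\theta$ and in $w_i$ for $i\in\mathcal I$ vanish by (7). For $j\notin\mathcal I$ we have $w_j=0$, so the derivative in $w_j$ vanishes by (4).

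(3) Choose $i\in\mathcal I$ and $j\notin\mathcal I$ with $j<i$, so that $c_j>c_i$. Let $R_t$ be the rotation of the $(u_i,u_j)$-plane with $R_t^\top u_i=\cos t\,u_i+\sin t\,u_j$. Set $T_t=C^{1/2}R_tC^{-1/2}$. Then
$$T_t^\top u_i=\cos t\,u_i+\sqrt{c_i/c_j}\,\sin t\,u_j,\qquad T_t^{-1}u_i=\cos t\,u_i+\sqrt{c_j/c_i}\,\sin t\,u_j .$$
Both maps fix $u_h$ for every other $h\in\mathcal I$. So each sends $(u_h)_{h\in\mathcal I}$ to an orthogonal family.

Put $A=T_t^{-1}W_2$ in (2), and use $F=W_2(K+\lambda I)$. Up to a constant, the result is
$$\sum_{h\in\mathcal I}\Big(\lambda\|T_t^\top u_h\|^2\|b_h\|^2-\|T_t^{-1}u_h\|^2\,a_h^\top(K+\lambda I)a_h\Big).$$
Therefore
$$\mathcal L(W_1T_t,T_t^{-1}W_2,\theta)=\mathcal L(W_1,W_2,\theta)-(c_j-c_i)\left(\frac{a_i^\top(K+\lambda I)a_i}{c_i}+\frac{\lambda\|b_i\|^2}{c_j}\right)\sin^2t .$$
Since $u_i\in\operatorname{im}W_1^\top$, we have $b_i\ne0$. The loss thus strictly decreases on $[0,\pi/2]$. ∎

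### 4.3 Local curvature

Following Kunin et al. (2019), set
$$d_{\mathcal I}=\sum_{h=1}^\ell(i_h-h)=\#\{(i,j):i\in\mathcal I,\ j\notin\mathcal I,\ j<i\}.$$
They identified this number as the Morse index of the PCA objective on the Grassmannian. It appears unchanged in every smooth model.

**Theorem 4.3 (Curvature Theorem).** *Consider a critical point of a smooth model, with index set $\mathcal I$ of size $\ell$. Its thresholds consist of the $\ell$ eigenvalues $c_i$, $i\in\mathcal I$, and $k-\ell$ further numbers $\nu_s\in(0,\infty]$. Moreover,*
$$\begin{aligned}
\operatorname{index}\nabla^2\mathcal L&=\operatorname{index}\nabla^2\mathcal L_{\mathcal I}+d_{\mathcal I}+\#\{(s,j):j\notin\mathcal I,\ \nu_s<c_j\},\\
\operatorname{nullity}\nabla^2\mathcal L&=\operatorname{nullity}\nabla^2\mathcal L_{\mathcal I}+\#\{(s,j):j\notin\mathcal I,\ \nu_s=c_j\}.
\end{aligned}$$
*In particular, the Hessian has a negative eigenvalue whenever $\mathcal I\ne\{1,\dots,\ell\}$. When $\ell=k$, passing from $\mathcal L_{\mathcal I}$ to $\mathcal L$ adds exactly $d_{\mathcal I}$ negative eigenvalues and no zero eigenvalues.*

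*Proof.* For $i\in\mathcal I$ we have $w_i\ne0$ and $H(c_i)w_i=0$. By (6), each such $c_i$ is a threshold. These values are distinct, and removing one copy of each leaves the $\nu_s$.

For $j\notin\mathcal I$ we have $w_j=0$. Since $H(c_j)$ is continuous in the parameters, (4) shows that a perturbation of all the parameters changes $\nabla_{w_j}\mathcal L$ to first order by $2H(c_j)\,\delta w_j$. The symmetry of the Hessian and (7) now give
$$\nabla^2\mathcal L=\nabla^2\mathcal L_{\mathcal I}\ \oplus\ \bigoplus_{j\notin\mathcal I}2H(c_j).$$
By (6), the block $H(c_j)$ has index $\#\{i\in\mathcal I:c_i<c_j\}+\#\{s:\nu_s<c_j\}$ and nullity $\#\{s:\nu_s=c_j\}$. Summing over $j\notin\mathcal I$ proves both formulas. ∎

## 5 Linear Illustration

Let the core be the identity and let $r=0$. For a data matrix $X$, the choice $x\sim\mathcal N(0,XX^\top)$ gives exactly the sum loss of Kunin et al. By Theorem 4.2, it is enough to find the full-rank critical points of $\mathcal L_{\mathcal I}$.

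Put $W=V_2V_1$ and $E=(I-W)C_{\mathcal I}$. The critical point equations are
$$EV_1^\top=\lambda V_2,\qquad E^\top V_2=\lambda V_1^\top .$$
They give $E^\top EV_1^\top=\lambda^2V_1^\top$. Since $V_1^\top$ is surjective, $E^\top E=\lambda^2I$. As in Kunin et al., $E$ is positive semi-definite, because
$$E=(I-W)C_{\mathcal I}(I-W)^\top+EW^\top=(I-W)C_{\mathcal I}(I-W)^\top+\lambda V_2V_2^\top .$$
Hence $E=\lambda I$. It follows that $V_1^\top=V_2$ and $V_2V_2^\top=I-\lambda C_{\mathcal I}^{-1}$. Conversely, these two identities imply the critical point equations. Full rank requires $c_i>\lambda$ for all $i\in\mathcal I$, and we obtain (1).

We can also read off the index. The function $\mathcal L_{\mathcal I}$ is coercive, and by (1) its critical values are
$$\sum_{i\in\mathcal I}c_i-\sum_{i\in\mathcal I'}\frac{(c_i-\lambda)^2}{c_i},\qquad\mathcal I'\subseteq\mathcal I .$$
So its full-rank critical points are global minima and have index zero.

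Here $J=I$ and $N=W_2^\top W_2$, by (8) below. Both $K$ and $N$ vanish on the $(k-\ell)$-dimensional space $\ker O^\top$, so $Z(\lambda)$ vanishes there too. Thus every $\nu_s$ equals $\lambda$. With $m_0=\#\{j:c_j>\lambda\}$, Theorem 4.3 gives
$$\operatorname{index}\nabla^2\mathcal L=d_{\mathcal I}+(k-\ell)(m_0-\ell).$$
Kunin et al. state this count with $m$ in place of $m_0$. The two counts agree when $\lambda<c_m$, and $m_0$ is needed in general.

## 6 Implications

In this section the model is smooth.

### 6.1 Gradient flow

**Corollary 6.1.** *For almost every initialization, if the gradient flow of $\mathcal L$ converges, then its limit satisfies $\operatorname{im}W_2\subseteq\operatorname{im}W_1^\top=\operatorname{span}(u_1,\dots,u_\ell)$ for some $\ell\le k$.*

*Proof.* We use the following theorem of Lee et al. (2019). Let $\Phi$ be a continuously differentiable self-map of Euclidean space whose derivative is everywhere invertible. Then the points whose iterates converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than one form a null set.

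Since $\mathcal L\ge0$, the squared speed of the flow is integrable, so the flow exists for all positive times. Its time-one map $\Phi$ is continuously differentiable with invertible derivative. At a critical point, $D\Phi=\exp(-\nabla^2\mathcal L)$. Now apply Theorems 2.2 and 4.3. ∎

### 6.2 Finite samples

Alignment is stable under errors in the gradient. Assume $k<m$, and set
$$\gamma=\min_{i\ne j}|c_i^{-1}-c_j^{-1}|,\qquad\Pi_{\mathcal I}=I-U_{\mathcal I}U_{\mathcal I}^\top .$$

**Theorem 6.2 (Stability Theorem).** *At any point, let $\mathcal I$ be the set of indices $i$ for which $Z(c_i)$ has an eigenvalue of modulus less than $\lambda\gamma/2$. Then $|\mathcal I|\le k$ and*
$$\begin{aligned}
\|W_1\Pi_{\mathcal I}\|_F&\le\frac1{\lambda\gamma}\left(\frac1{c_m}+\frac{\|J\|}\lambda\right)\|\nabla\mathcal L\|,\\
\|\Pi_{\mathcal I}W_2\|_F&\le\frac{c_1\|J\|}\lambda\,\|W_1\Pi_{\mathcal I}\|_F+\frac{\|\nabla\mathcal L\|}{2\lambda}.
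\end{aligned}$$

*Proof.* For each $s$, the numbers $\tau_s(c_1),\dots,\tau_s(c_m)$ are at least $\lambda\gamma$ apart, by (5). At most one of them has modulus less than $\lambda\gamma/2$. Hence $|\mathcal I|\le k$.

Write $\nabla_{w_j}\mathcal L=2(\alpha_j,\beta_j)$. Block elimination in (4) gives
$$a_j=(K+\lambda I)^{-1}(\alpha_j+c_jJb_j),\qquad Z(c_j)b_j=c_j^{-1}\beta_j+J^\top(K+\lambda I)^{-1}\alpha_j .$$
For $j\notin\mathcal I$ we have $\|Z(c_j)^{-1}\|\le2/(\lambda\gamma)$. Therefore
$$\|b_j\|\le\frac1{\lambda\gamma}\left(\frac1{c_m}+\frac{\|J\|}\lambda\right)\|\nabla_{w_j}\mathcal L\|,\qquad\|a_j\|\le\frac{c_1\|J\|\,\|b_j\|+\|\alpha_j\|}\lambda .$$
Taking Euclidean norms over $j\notin\mathcal I$ completes the proof. ∎

Let $\hat{\mathcal L}_n$ be the loss with the expectation replaced by an average over $n$ independent copies of $(x,\omega)$.

**Corollary 6.3.** *Fix the model and a closed ball $\mathcal B$ in parameter space. Uniformly over the critical points of $\hat{\mathcal L}_n$ in $\mathcal B$,*
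$$\min_{|\mathcal I|\le k}\big(\|W_1\Pi_{\mathcal I}\|_F+\|\Pi_{\mathcal I}W_2\|_F\big)=O_{\mathbb P}(n^{-1/2}).$$
*Uniformly over those that are local minima, the same bound holds with $\mathcal I=\{1,\dots,k\}$.*

The proof is in Appendix A.

## 7 Conclusion

The indexing of critical points by principal subspaces, the Grassmannian term in the Hessian index, and the selection of leading directions at minima were known for linear autoencoders. On elliptical data, all three hold for nonlinear autoencoders of any depth with weight decay on the outer layers. The remaining features of the landscape, such as the rank a network attains and whether it has spurious minima, can be studied inside principal subspaces of dimension at most $k$.

## Appendix A. Deferred Proofs

**Proof of Proposition 4.1.** We first recall Stein's lemma for elliptical laws (see Landsman and Nešlehová, 2008), with a short proof.

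Let $\xi=C^{-1/2}x$, and let $f$ be continuously differentiable with polynomially bounded gradient. Given $\|\xi\|=\rho$, the vector $\xi$ is uniform on the sphere of radius $\rho$. By the divergence theorem, the conditional mean of $\xi f(\xi)$ is $\rho^2/m$ times the average of $\nabla f$ over the ball of radius $\rho$.

Since $\mathbb E\|\xi\|^2=m$, weighting the law of $\|\xi\|$ by $\rho^2/m$ gives a probability law. Draw a radius from it, and then draw $\xi^*$ uniformly from the ball of that radius, independently of $\omega$. This gives $\mathbb E[\xi f(\xi)]=\mathbb E\nabla f(\xi^*)$. The vector $x^*=C^{1/2}\xi^*$ has all moments and satisfies
$$\mathbb E[(u_i^\top x)f(x)]=c_i\,\mathbb E[\partial_{u_i}f(x^*)].$$

Let $e(x,z)=\frac12\|x-W_2g_\theta(z)\|^2+\frac12r_\theta(z)$, and define
$$J=\mathbb E\big[Dg_\theta(W_1x^*)\big],\qquad N=\mathbb E\big[\nabla_z^2e(x^*,W_1x^*)\big]. \tag{8}$$
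The bound on $\|J\|$ is immediate, and $K$, $J$ and $N$ are continuous by dominated convergence.

Apply Stein's lemma conditionally on $\omega$. For the decoder, it gives
$$\tfrac12\nabla_{a_i}\mathcal L=(K+\lambda I)a_i-\mathbb E[(u_i^\top x)y]=(K+\lambda I)a_i-c_iJb_i .$$
For the encoder, the derivative of $x\mapsto\nabla_ze(x,W_1x)$ along $u_i$ is $(\nabla_z^2e)\,b_i-Dg_\theta^\top a_i$. Therefore
$$\tfrac12\nabla_{b_i}\mathcal L=\mathbb E\big[(u_i^\top x)\nabla_ze(x,W_1x)\big]+\lambda b_i=(c_iN+\lambda I)b_i-c_iJ^\top a_i .$$
These are the two rows of (4). ∎

**Proof of Theorem 3.1.** The one-neuron loss is continuous and coercive, so it has a global minimum. Invertible linear images of elliptical vectors are elliptical. Hence the first statement implies the second, by Theorem 2.2.

Now suppose that $x$ is not elliptical. Both statements are invariant under invertible linear maps, so we may assume $C=I$. Let $S$ be the sphere $\|b\|^2=\frac12$.

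*Choice of activation.* The characteristic function $\varphi$ of $x$ is not radial, and
$$\frac d{dt}\varphi(tb)=\mathrm i\,\mathbb E\big[b^\top x\,e^{\mathrm itb^\top x}\big].$$
If this derivative were independent of $b\in S$ for every $t$, then $\varphi$ would be radial. So for some $t$, and for $h(z)=\sin(tz)$ or $h(z)=\cos(tz)$, the function
$$\psi(b)=\mathbb E\big[b^\top x\,h(b^\top x)\big]$$
is not constant on $S$.

The exponential moment makes $\psi$ real analytic. Since $S$ is connected, the compact set $D=\arg\max_S\psi$ has measure zero in $S$. For almost every orthonormal basis $v_1,\dots,v_m$, the closed set $\Lambda=\bigcup_i\mathbb Rv_i$ is therefore disjoint from $D$. Fix such a basis. Take $\lambda=\frac12$ and $g(z)=z+\varepsilon h(z)$, which is increasing for small $\varepsilon>0$.

*Location of the minima.* Write $W_1=b^\top$ and $W_2=a$, and denote the loss by $f_\varepsilon(a,b)$. Since $f_\varepsilon(0,0)=m$, all minimizers satisfy $\|a\|^2+\|b\|^2\le2m$. Uniformly on this ball, $f_\varepsilon=f_0+\varepsilon\dot f+O(\varepsilon^2)$, where
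$$\begin{aligned}
f_0&=m-\tfrac14+\tfrac12\|a-b\|^2+\big(\|a\|\|b\|-a^\top b\big)+\big(\|a\|\|b\|-\tfrac12\big)^2,\\
\dot f&=-2\,\mathbb E\big[a^\top(x-ab^\top x)\,h(b^\top x)\big].
\end{aligned}$$
The minimizers of $f_0$ are the pairs $(b,b)$ with $b\in S$, and at these pairs $\dot f=-\psi(b)$.

Comparing a minimizer $w_\varepsilon$ of $f_\varepsilon$ with a pair $(b,b)$, $b\in D$, gives
$$f_0(w_\varepsilon)-\min f_0+\varepsilon\dot f(w_\varepsilon)\le-\varepsilon\max_S\psi+O(\varepsilon^2).$$
As $\varepsilon\downarrow0$, every accumulation point of minimizers thus minimizes $f_0$ and satisfies $\dot f\le-\max_S\psi$. So it has the form $(b,b)$ with $b\in D$. We can therefore fix $\varepsilon>0$ so small that $g$ is increasing and no minimizer of $f_\varepsilon$ has $b\in\Lambda$.

*Choice of coordinates.* Let $M=I+\eta\sum_i i\,v_iv_i^\top$ with $\eta>0$. The covariance of $Mx$ has distinct eigenvalues, and its principal directions are the $v_i$.

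As $\eta\downarrow0$, the loss on $Mx$ converges to $f_\varepsilon$ uniformly on bounded sets, and its minimizers stay bounded. They accumulate only at minimizers of $f_\varepsilon$. Since $\Lambda$ is closed, no minimizer has $b\in\Lambda$ once $\eta$ is small. So the second statement fails. ∎

**Proof of Corollary 6.3.** We use two facts about families of functions indexed by a compact subset of Euclidean space (van der Vaart, 1998, Examples 19.7 and 19.8).

- If the functions are square-integrable and Lipschitz in the index, with a square-integrable Lipschitz constant, then the uniform deviation of their sample means is $O_{\mathbb P}(n^{-1/2})$.
- If they are continuous in the index and have an integrable envelope, then the uniform deviation tends to zero almost surely.

In a smooth model, the first fact applies to the per-sample gradient and the second to the per-sample Hessian. Thus
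$$\sup_{\mathcal B}\|\nabla\hat{\mathcal L}_n-\nabla\mathcal L\|=O_{\mathbb P}(n^{-1/2}),\qquad\sup_{\mathcal B}\|\nabla^2\hat{\mathcal L}_n-\nabla^2\mathcal L\|\to0 .$$
Since $J$ is bounded on $\mathcal B$, the first claim follows from Theorem 6.2.

For the second claim, consider a point with $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\succeq0$. By Theorem 4.3, its index set is $\{1,\dots,\ell\}$. If $\ell<k$, then $2H(c_k)$ is a block of the Hessian, so $Z(c_k)\succeq0$. If $\ell=k$, then the thresholds are $c_1,\dots,c_k$, and again $Z(c_k)\succeq0$. By (5), the point lies in the open set
$$\mathcal U=\{Z(c_{k+1})\succ\tfrac12\lambda\gamma I\}.$$

On the compact set $\mathcal B\setminus\mathcal U$, the larger of $\|\nabla\mathcal L\|$ and the negative of the least Hessian eigenvalue is therefore bounded below by a positive constant. By the uniform convergence above, with probability tending to one, every local minimum of $\hat{\mathcal L}_n$ that lies in $\mathcal B$ also lies in $\mathcal U$.

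On $\mathcal U$, inequality (5) shows that the index set of Theorem 6.2 is contained in $\{1,\dots,k\}$. Enlarging it to $\{1,\dots,k\}$ can only decrease the two norms. ∎
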